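# A Two-Inequality Convergence Proof for Manifold Sampling via Entropy Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform sampling on a disconnected feasible set requires moving probability mass between components. The algorithm MASEM of Braun, Burghoff and Toussaint does so by resampling with nearest-neighbor weights. Their main theorem states that, in the mean field, the KL divergence to the uniform distribution is at most $C_0(1-\tau/p)^{2t}$ after $t$ steps. Their proof solves the recursion and analyzes a cumulant generating function. We obtain the same bound from $\log x\le x-1$ and $2xy\le x^2+y^2$, by adding two one-line estimates and summing over the components. The argument uses no derivative, no variance bound and no auxiliary inequality between distributions. Replacing the two estimates by the integral of one square gives the constant $C_0/2$, which is optimal.

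## 1 Introduction

Many sampling problems in robotics and Bayesian inference are posed on a set defined by equality and inequality constraints. When this set is disconnected, a local Markov kernel can mix within each component but cannot correct the component masses. Braun, Burghoff and Toussaint [1] address this with Manifold Sampling via Entropy Maximization (MASEM), which preferentially replicates particles whose neighbors are far away. They prove that the mean-field dynamics converge geometrically in KL divergence.

Their proof writes the iterates in closed form as exponential tilts of the target and expresses the divergence through a cumulant generating function (CGF). It then differentiates the CGF twice, applies Popoviciu's variance inequality, integrates over the tilt, and bounds the normalizer by Jensen's inequality.

These steps can be avoided. The idea is to bound each summand of the divergence separately, up to a multiple of the difference between the current and the target mass. Such differences sum to zero, so the normalizer never has to be estimated. This note contributes the following:

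- We prove the main theorem of [1], with its hypotheses, rate and constant, from two elementary scalar inequalities (Theorem 1).
- We show that changing the scalar estimate halves the constant, and that no further reduction is possible (Proposition 2).

## 2 Related Work

**Resampling and Tempering.** The only earlier proof of the theorem that we know is the one in [1]. Zabolotnii [2] modifies the density estimator of MASEM but does not revisit the convergence proof. The mean-field update is geometric tempering, or equivalently entropic mirror descent on the KL divergence [3]. Domingo-Enrich and Pooladian [4] expand the divergence along its continuous-time version. The range of a log-likelihood ratio is Hilbert's projective distance, and its contraction under powers is classical [5, 6]. The first step of our proof is this observation, and our simplification lies in the second.

**Divergence Bounds from Bounded Ratios.** If a log-likelihood ratio has range $R$, the divergence is known to be at most $R^2/8$. This is a form of Hoeffding's lemma [7] and is used in differential privacy [8]. Binette [9] gives the best bound in terms of the two extreme ratios. Quoting such a result would shorten the proof in [1], but only by moving its work into the citation. The table lists what the standard routes require.

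| Route | Ingredients | Bound |
|---|---|---|
| Braun et al. [1] | tilted family, two CGF derivatives, Popoviciu's inequality, integration, Jensen's inequality | $R^2/4$ |
| Hoeffding's lemma | two CGF derivatives, a variance bound, Taylor's theorem | $R^2/8$ |
| Pinsker's inequality | a total variation bound on the symmetrized divergence, a proof of Pinsker's inequality, a maximization | $R^2/8$ |
| Kantorovich's inequality | Jensen's inequality, a proof of Kantorovich's inequality, the series bound $\cosh x\le e^{x^2/2}$ | $R^2/4$ |
| Theorem 1 below | $\log x\le x-1$ and $2xy\le x^2+y^2$, term by term | $R^2/4$ |

Our two estimates come from the textbook comparisons of the Hellinger distance with the KL divergence and with total variation [10, Section 2.4]. We pair them so that the Hellinger term cancels within each summand, which leaves exactly the constant of [1]. The scalar inequality in Proposition 2 is equivalent to the one in Kemperman's proof of Pinsker's inequality [11], and integration along mixtures is also a known device [12]. We claim only the short derivations as our contribution.

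## 3 Preliminaries & Notation

Let $h\colon\mathbb R^d\to\mathbb R^{d-p}$ and $g\colon\mathbb R^d\to\mathbb R^\ell$ have Lipschitz-continuous derivatives, where $p\ge1$. Suppose that
$$\Sigma=\{x\in\mathbb R^d\mid h(x)=0,\ g(x)\le0\}$$
is bounded and has finitely many connected components $\Sigma_1,\dots,\Sigma_C$.

**Assumption 1 (LICQ).** At every $x\in\Sigma$, the gradients of all $h_j$ and of those $g_i$ with $g_i(x)=0$ are linearly independent.

Then $\Sigma$ is a compact $p$-dimensional manifold with corners. We write $\mu_\Sigma$ for its Hausdorff measure, $\sigma_c=\mu_\Sigma(\Sigma_c)>0$ for the component volumes, and $S=\sum_c\sigma_c$.

A probability vector $\alpha$ defines the density $p_\alpha$ equal to $\alpha_c/\sigma_c$ on $\Sigma_c$. The uniform density $u_\Sigma=1/S$ corresponds to $\alpha_c^*=\sigma_c/S$. Since $p_\alpha/p_{\alpha^*}$ is constant on each component,
$$D^\Sigma_{\mathrm{KL}}(p_\alpha\,\|\,p_{\alpha^*})=\sum_c\alpha_c\log\frac{\alpha_c}{\alpha^*_c}.\tag{1}$$

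## 4 Manifold Sampling via Entropy Maximization

MASEM [1] draws $N$ independent Gaussian points and projects them onto $\Sigma$ by descent on the squared slack
$$F(x)=\tfrac12\big(\|h(x)\|^2+\|g(x)_+\|^2\big).$$
It then alternates two operations. *Rejuvenation* applies a local kernel that preserves feasibility. *Resampling* draws $N$ particles with weights
$$w_i=\frac{\varepsilon_{i,k}^{\tau}}{\sum_j\varepsilon_{j,k}^{\tau}},$$
where $\varepsilon_{i,k}$ is the distance from particle $x_i$ to its $k$-th nearest neighbor and $\tau\in(0,p)$ is the temperature. We put $\beta=\tau/p\in(0,1)$.

## 5 Theoretical Analysis

The main theorem concerns the deterministic recursion that the component weights follow as $N\to\infty$. As in [1], two separate statements connect this recursion to the algorithm: Lemma 1 makes the initial weights positive, and Proposition 1 identifies the update. Every route in Section 2 needs them equally. We prove both in Appendix A, so that no result of [1] is assumed. The proof of the theorem itself is given here in full.

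### 5.1 Preliminaries

Call $x\in\Sigma$ *regular* if $g_i(x)<0$ for all $i$. We say that the projection has *sufficient decrease* if, near each regular point and for some $\eta>0$, its steps $x\mapsto x^+$ satisfy
$$F(x)-F(x^+)\ge\eta\|\nabla F(x)\|^2,\qquad \eta\|x^+-x\|\le\|\nabla F(x)\|.\tag{2}$$
This covers gradient descent with a small constant step and the Gauss–Newton method.

**Lemma 1 (Component coverage).** *Under Assumption 1 and sufficient decrease, a projected Gaussian point lands in each component with positive probability. Hence the mean-field initial weights $\alpha_{0,c}$ are positive.*

We use the mixing hypothesis in the idealized form in which the analysis of [1] applies it.

**Assumption 2 (Mixing rejuvenation).** Rejuvenation keeps every particle in its component. Afterwards, given these components, the particles are independent and each is uniform on its own.

### 5.2 Convergence Guarantees

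**Proposition 1 (Mean-field map).** *Let Assumptions 1 and 2 hold, and let $k=k_N\to\infty$ with $k_N/N\to0$. Suppose that the component counts satisfy $N_c/N\to\alpha_c>0$ for all $c$. Then the total resampling weight of $\Sigma_c$ converges in probability to*
$$(\Phi\alpha)_c=\frac{\alpha_c^{1-\beta}(\alpha_c^*)^\beta}{Z(\alpha)},\qquad Z(\alpha)=\sum_j\alpha_j^{1-\beta}(\alpha_j^*)^\beta.\tag{3}$$

We can now state and prove the main theorem of [1].

**Theorem 1 (Braun, Burghoff and Toussaint).** *Let $\Sigma$ be as in Section 3 and let Assumptions 1 and 2 hold. For every $\tau\in(0,p)$ and every schedule with $k_N\to\infty$ and $k_N/N\to0$, the mean-field iterates $\alpha_{t+1}=\Phi\alpha_t$, started from the weights $\alpha_0$ after projection, satisfy*
$$D^\Sigma_{\mathrm{KL}}(p_{\alpha_t}\,\|\,p_{\alpha^*})\le C_0\Big(1-\frac\tau p\Big)^{2t},\qquad C_0=\frac14\Big(\max_c\log\frac{\alpha_{0,c}}{\alpha^*_c}-\min_c\log\frac{\alpha_{0,c}}{\alpha^*_c}\Big)^2.$$
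*In particular, $p_{\alpha_t}$ converges to $u_\Sigma$ in KL divergence.*

*Proof.* **Step 1: The range of the log-ratios shrinks.** Let $z_{t,c}=\log(\alpha_{t,c}/\alpha_c^*)$. By (3),
$$z_{t+1,c}=(1-\beta)z_{t,c}-\log Z(\alpha_t).$$
The last term does not depend on $c$, so each step multiplies the length of $[\min_cz_{t,c},\max_cz_{t,c}]$ by $1-\beta$. Fix $t$ and let $m$ be the midpoint of this interval. Then $v_c=z_{t,c}-m$ satisfies
$$v_c^2\le C_0(1-\beta)^{2t}\quad\text{for all }c.\tag{4}$$

**Step 2: Add two inequalities.** Fix $c$ and write $a=\sqrt{\alpha_{t,c}}$, $b=\sqrt{\alpha^*_c}$, $z=z_{t,c}=2\log(a/b)$ and $v=z-m$. From $\log x\le x-1$ and $2xy\le x^2+y^2$, respectively,
$$
\begin{aligned}
b^2z&\le 2b(a-b)=(a^2-b^2)-(a-b)^2,\\
(a^2-b^2)v&=av\,(a-b)+bv\,(a-b)\le\tfrac12(a^2+b^2)v^2+(a-b)^2.
\end{aligned}
$$
The left-hand sides add up to $a^2z-m(a^2-b^2)$, and on the right $(a-b)^2$ cancels. Thus
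$$\alpha_{t,c}\,z_{t,c}\le(m+1)(\alpha_{t,c}-\alpha_c^*)+\tfrac12(\alpha_{t,c}+\alpha^*_c)\,v_c^2.\tag{5}$$
Sum over $c$. The left side gives the divergence (1). Since $\alpha_t$ and $\alpha^*$ both sum to one, the first term on the right gives $0$, and by (4) the second gives at most $C_0(1-\beta)^{2t}$. This tends to zero because $0<\beta<1$. ∎

Changing only (5) recovers the constant that Hoeffding's lemma would give.

**Proposition 2 (Optimal constant).** *Theorem 1 holds with $C_0/2$ in place of $C_0$. For no $\tau\in(0,p)$ does it hold in general with a smaller multiple of $C_0$.*

*Proof.* Keep $m$ and $v=v_c$ as above, and put $y=\alpha_{t,c}/\alpha_c^*$ and $y_s=1+s(y-1)$, which is positive for $s\in[0,1]$. Expanding the square and using $s(y-1)/y_s=1-1/y_s$ gives
$$0\le\int_0^1\frac{s}{y_s}\big(vy_s-(y-1)\big)^2ds=\frac{2y+1}{6}\,v^2-(y-1)v+(y-1-\log y).$$
Substitute $v=\log y-m$ in the linear term and multiply by $\alpha_c^*$. The result is (5) with $\frac16(2\alpha_{t,c}+\alpha_c^*)$ in place of $\frac12(\alpha_{t,c}+\alpha_c^*)$. These coefficients sum to $\frac12$, which proves the bound.

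For optimality, take two components of equal volume and $\alpha_0\propto(e^{r},e^{-r})$ with $r>0$. Then $C_0=r^2$ and $\alpha_t\propto(e^{r_t},e^{-r_t})$, where $r_t=(1-\beta)^tr$. The divergence is
$$r_t\tanh r_t-\log\cosh r_t=\tfrac12r_t^2+O(r_t^4),$$
so its ratio to $C_0(1-\beta)^{2t}$ tends to $\frac12$. ∎

## 6 Conclusion & Future Work

**Summary.** Mean-field resampling multiplies the range of the log-ratios by $1-\tau/p$, and the termwise estimate (5) turns this into the KL bound of [1]. The only inequality for the logarithm that the proof uses is $\log x\le x-1$, the one that shows the divergence to be nonnegative.

**Limitations.** Like the original, Theorem 1 concerns the infinite-particle limit with ideal mixing. It gives no rate for finite $N$. We claim no simplification of Lemma 1 or Proposition 1.

**Future Work.** Inequality (5) holds for any two positive probability vectors and any real $m$, with no reference to an exponential family. It may therefore be useful when estimation errors perturb the recursion.

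## A Formal Lemmas and Proofs

This appendix justifies the mean-field model. Both statements are due to [1]. The proofs use standard techniques: the Polyak–Łojasiewicz argument [13] and nearest-neighbor counting [14].

Let $B(x,\rho)$ be the open Euclidean ball and $V_p$ the volume of the unit ball in $\mathbb R^p$. By LICQ and the inverse function theorem, $h$ and the active $g_i$ extend to local $C^1$ coordinates in which $\Sigma$ is a $p$-dimensional orthant. This has two consequences.

- **(G1)** Almost every $x\in\Sigma$ is regular, since the faces of an orthant are null sets. At a regular point, $\mu_\Sigma(B(x,\rho))\sim V_p\rho^p$ as $\rho\to0$.
- **(G2)** There is $\kappa>0$ with $\mu_\Sigma(B(x,\rho))\ge\kappa\rho^p$ for all $x\in\Sigma$ and $\rho\le\operatorname{diam}\Sigma$. Indeed, an orthant satisfies such a bound, the coordinates are locally bi-Lipschitz, and $\Sigma$ is compact.

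*Proof of Lemma 1.* By (G1), each $\Sigma_c$ contains a regular point $x^*$. Choose a closed ball $U$ around $x^*$ that meets no other component and on which $g<0$, $Dh$ has full row rank, and (2) holds. On $U$ we have $F=\frac12\|h\|^2$ and $\nabla F=Dh^\top h$, so $\|\nabla F\|^2$ lies between two positive multiples of $F$. By (2), there are $q\in(0,1)$ and $L>0$ such that
$$F(x^+)\le q^2F(x),\qquad\|x^+-x\|\le L\sqrt{F(x)}\qquad(x\in U).$$
The steps taken from $x_0$, up to and including a first exit from $U$, therefore have total length at most $L\sqrt{F(x_0)}/(1-q)$. This bound tends to zero as $x_0\to x^*$. For all $x_0$ in some neighborhood of $x^*$, the iterates thus remain in $U$ and converge to a zero of $F$, which lies in $\Sigma_c$. That neighborhood has positive Gaussian measure. ∎

Gradient descent with a small constant step satisfies (2) because $\nabla F$ is locally Lipschitz. Near a regular point, the Gauss–Newton step $x^+=x-Dh(x)^\dagger h(x)$ satisfies it because $\|x^+-x\|=O(\|h(x)\|)$ and $\|h(x^+)\|=O(\|h(x)\|^2)$.

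*Proof of Proposition 1.* Put $W_i=NV_p\varepsilon_{i,k}^p/k$, so that $w_i\propto W_i^\beta$.

**Step 1: One particle.** Condition on $x_i=x$, a regular point of $\Sigma_c$. For $s>0$, let $\rho=(sk/(NV_p))^{1/p}$ and let $M$ count the other particles in $B(x,\rho)$. Then $W_i<s$ exactly when $M\ge k$.

For large $N$ the ball meets no other component, so $M$ is binomial. By (G1), its mean is $(1+o(1))\,ks\alpha_c/\sigma_c$. Chebyshev's inequality gives $M/k\to s\alpha_c/\sigma_c$ in probability. Taking $s$ on either side of $\sigma_c/\alpha_c$ and integrating over $x$, we obtain $W_i\to\sigma_c/\alpha_c$ in probability.

**Step 2: Sums over particles.** No point lies in more than $k$ of the balls $B(x_i,\varepsilon_{i,k}/2)$. Otherwise, the center $x_i$ of the largest ball containing it would have $k$ other particles at distance less than $\varepsilon_{i,k}$. By (G2),
$$\sum_i\kappa(\varepsilon_{i,k}/2)^p\le kS,\qquad\text{that is,}\qquad\frac1N\sum_iW_i\le\frac{2^pV_pS}{\kappa}.$$
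Within $\Sigma_c$ the $W_i$ are identically distributed, and $N_c/N\to\alpha_c>0$, so $\mathbb EW_i$ stays bounded. As $\beta<1$, the variables $W_i^\beta$ are uniformly integrable. Step 1 then gives $W_i^\beta\to(\sigma_c/\alpha_c)^\beta$ in $L^1$, and hence
$$\frac1N\sum_{x_i\in\Sigma_c}W_i^\beta\longrightarrow\alpha_c^{1-\beta}\sigma_c^\beta\quad\text{in }L^1.$$
Dividing by the sum over all components and using $\sigma_c=S\alpha_c^*$ yields (3). ∎
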